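# Sublinear Time Perfect Sampling of Contingency Tables with a Fixed Number of Rows and Sorted Column Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas algorithm that generates an exactly uniform $m\times n$ contingency table in implicit form and reveals its columns on request. The number $m$ of rows is fixed. The margins are arbitrary positive integers with total $N$, and the column sums are stored in a sorted array. In a unit-cost real-number model, generating the table and revealing any $q$ adaptively chosen columns takes expected time $O(n^{1/3}(\ln N)^{(m+9)/2}+q(\ln N)^4)$. For two rows we also show that, when $q$ is at most a small multiple of $n^{1/3}$, every algorithm must read $\Omega((nq)^{1/4})$ column sums in expectation. Hence the exponent $1/3$ cannot be lowered.

## 1 Introduction

We show that a perfect (exact) sampler for contingency tables need not read most of its input. Fix the number $m$ of rows and suppose that the $n$ column sums are sorted. Our algorithm commits to a uniformly random table and then reveals any $q$ of its columns, in total expected time
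$$O\big(n^{1/3}(\ln N)^{(m+9)/2}+q(\ln N)^4\big),$$
counting operations on real numbers at unit cost (Theorems 3.1 and 5.1). Up to logarithmic factors, this is the size of the output for every $q\ge n^{1/3}$. Already for two rows, no smaller exponent can replace $1/3$ (Theorem 6.1).

Our starting point is the theorem of Kijima and Matsui [17]. For $m=2$, under the same ordering of the columns, they obtained a perfect sample in expected time $O(n^3\ln N)$ by monotone coupling from the past. For the whole table, our bound lowers the power of $n$ from $3$ to $1$, with a larger logarithmic factor, and holds for every fixed $m$. For a part of the table, the power goes down to $1/3$.

A contingency table is a nonnegative integer matrix whose row and column sums are given. The uniform distribution on such tables is the reference distribution in the test of Diaconis and Efron [11]. Counting the tables is #P-complete even for two rows [14].

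Dyer and Greenhill [13] gave an approximate sampler for two rows, and Dyer [12] gave an exact polynomial time sampler for every fixed number of rows. DeSalvo and Zhao [9] gave an exact two-row sampler that needs $O(\sqrt n)$ expected trials when the row sums are equal and the column sums are equal. They also introduced bit-by-bit sampling, which is developed further in [8]. Arman, Gao and Wormald [1] sample sparse tables in linear time. A recent preprint [22], using the correction method of [15], gives an exact sampler that is polynomial in both $m$ and $n$, with large exponents. All of these methods construct the whole table and take at least $n$ steps. Our result does not replace [22] when $m$ grows.

We use several known ideas.

- Revealing a large random object on request follows [16, 4].
- Exponentially tilted entries are standard [3], and their binary digits are used in [9].
- Withholding some variables in order to meet a constraint is probabilistic divide-and-conquer [2].
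- Our estimate of the tilt is randomized quadrature of a monotone function [21].

The main difficulty is that the exact distribution depends on column sums that are never read. We hide their contribution behind binomial noise already present in the table, and sample the sum of the two exactly (Lemma 4.2). That lemma adapts the envelope method for Bernoulli factories [19, 18].

Section 2 reviews the tools. Section 3 describes the sampler, and Section 4 proves that it is exact. Section 5 bounds its running time, and Section 6 gives the lower bound.

## 2 Review of Implicit Sampling and Coefficient Bounds

The number $n$ and the row sums are given, and the column sums are stored in a read-only array. One step is charged for reading an array entry, for drawing a uniform real number (as in [17]), and for an arithmetic operation, comparison, floor, $\exp$, $\ln$ or $\Gamma$. A binomial variate then has constant expected cost [10]. The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants depend only on $m$. We put $\Lambda=1+\ln N$.

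An *on-demand sampler* consists of a set-up phase and a procedure that returns column $j$ when given $j$. It is *perfect* if, for every rule that selects requests from earlier answers, the answers are jointly distributed as the requested columns of one uniform table.

The following form of the principle of deferred decisions is standard; compare [16, 4].

**Lemma 2.1** *Consider $k$ independent runs of a Markov chain on an acyclic digraph of bounded degree, with $a$ arcs and depth $\ell$. The number of runs using each arc can be generated in expected time $O(a)$. Afterwards a run, together with its index, can be revealed in time $O(\ell\ln(k+1))$. It may be specified by its index, or by an arc and a serial number among the runs using that arc.*

**Proof:** Visit the nodes in topological order. At each node, split the number of arrivals multinomially among the outgoing arcs. Matching arrivals to departures by a uniform permutation at each node produces independent runs. Evaluate each permutation and its inverse only when needed, keeping the used values in balanced search trees. A run can then be traced in both directions. □

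For a homogeneous polynomial $p=\sum p_\alpha t^\alpha$ in $m$ variables, put $\mathcal N(p)=\sum p_\alpha t^\alpha/\alpha!$. We use only the following properties of Lorentzian polynomials.

**Theorem 2.2** ([6] for (i), [7, Section 5] for (ii))

(i) *Powers of linear forms with positive coefficients are Lorentzian, and so are partial derivatives of Lorentzian polynomials. If $\mathcal N(p)$ and $\mathcal N(p')$ are Lorentzian, then so is $\mathcal N(pp')$.*

(ii) *If $\mathcal N(p)$ is Lorentzian and $p_\alpha>0$, then*
$$p_\alpha\ \ge\ \prod_{i=1}^{m-1}\frac1{e(\alpha_i+1)}\ \cdot\ \inf_{t>0}\frac{p(t)}{t^\alpha}.$$

## 3 On-Demand Perfect Sampler for $m\times n$ Contingency Tables

Fix $m\ge2$. Let $\Xi$ be the set of tables with positive row sums $r_1,\dots,r_m$ and positive column sums $s_1,\dots,s_n$, both of total $N$. We assume the following condition, which is also used in [17].

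**Condition 1** $s_1\ge s_2\ge\dots\ge s_n$.

Number the rows so that $r_m$ is largest. Put $d=m-1$ and $r'=(r_1,\dots,r_d)$. A column of sum $s$ is determined by its first $d$ entries, a vector $y\in\mathbb Z_+^d$ with $|y|=\sum y_i\le s$. For a *tilt* $x\in(0,1]^d$, define
$$Z(s)=\sum_{|y|\le s}x^y,\qquad \mu_s(y)=x^y/Z(s)\quad(|y|\le s).$$
Write $x_i=e^{\theta_i}$ and
$$\Phi(\theta)=\sum_j\ln Z(s_j)-\theta\cdot r'.$$
Draw the columns independently from $\mu_{s_1},\dots,\mu_{s_n}$ and let $S$ be their sum. Each table of $\Xi$ then has probability $e^{-\Phi(\theta)}$, so
$$\Pr\nolimits_x(S=r')=|\Xi|\,e^{-\Phi(\theta)}.\tag{1}$$

*Digit $(i,a)$* of $y$ is the coefficient of $2^a$ in the binary expansion of $y_i$. Put
$$\rho_{ia}=x_i^{2^a}/(1+x_i^{2^a})\le\tfrac12 .$$

**Groups.** We divide the columns into groups, each with a set of *free digits*. Empty groups are dropped.

- Column 1 forms the group $G_*$. Its free digits are all $(i,a)$ with $2^a\le s_1$.
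- For each $b\ge1$, the columns $j\ge2$ with $d2^b\le s_j<d2^{b+1}$ form a *wide* group. Its free digits are all $(i,a)$ with $a<b$.
- For each $s<2d$, the columns $j\ge2$ with $s_j=s$ are cut into $d$ intervals whose sizes differ by at most one. The $i$th interval is a *narrow* group, with the single free digit $(i,0)$.

There are $O(\Lambda)$ groups, and $n_G$ denotes the size of $G$. The *box* of $G$ is the set of vectors whose non-free digits vanish. Under the law proportional to $x^y$ on a box, the free digits are independent Bernoulli($\rho_{ia}$) variables. For $G\ne G_*$, every vector of the box is feasible for every column of $G$.

**Blocks.** Let $C_0\ge1$ be a constant, fixed in Lemma 5.4. For a wide group put $K=\lceil C_0n_G^{1/3}\rceil$. Cut the group into intervals of length $\lceil n_G/K\rceil$, the last possibly shorter. Cut it again wherever $s_j$ crosses a value $d2^b(1+t/K)$ with $t$ an integer. This gives at most $2K$ *blocks*. The smallest and largest sums $s^-,s^+$ in a block satisfy
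$$s^+-s^-\le s^-/K.\tag{2}$$
Every other group is a single block. By Condition 1, all cuts can be found by binary search.

**Types.** We draw column 1 from the tilted law on its box and call it *reserved*. Its constraint $|y|\le s_1$ is tested at the end.

For a column $j\ge2$, draw $Y\sim\mu_{s^+}$. Keep $Y$ if $|Y|\le s_j$, and otherwise replace it by an independent $Y'\sim\mu_{s_j}$. The result has law $\mu_{s_j}$. The column is called

- *reserved* or *masking*, according to a fair coin, if $Y$ is in the box;
- *plain* if $Y$ is outside the box and $|Y|\le s^-$;
- *boundary* if $|Y|>s^-$.

Only a boundary column depends on its own sum $s_j$.

We produce $Y'$ as follows. Give each position $(i,a)$ with $2^a\le s^+$ a *mark* independently with probability $\rho_{ia}$. Clearing a digit preserves feasibility. Hence, under $\mu_{s_j}$, the conditional probability $p$ that digit $(i,a)$ is one, given the earlier digits, is at most $\rho_{ia}$. Set the digit to one with probability $p/\rho_{ia}$ if it is marked, and to zero if it is not.

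The type of a column, the digits of $Y$ for a plain or boundary column, and the marks of a boundary column form one run of a Markov chain. This chain depends only on the block and has $O(\Lambda)$ arcs. To see this, read the digits from low to high. Remember the carry, the comparisons of $|Y|$ with $s^-$ and $s^+$ so far, and whether a non-free digit was one. There are $O(1)$ states per digit, and backward recursion gives the transition probabilities. The same recursion computes $\ln Z(s)$, its gradient, and the probabilities needed for $Y'$, in time $O(\Lambda)$.

**Hidden lists.** Each free digit of a wide group has a *hidden list* of zeros and ones. In a boundary column, each nonzero digit $(i,a')$ of $Y$ and each mark at $(i,a')$ puts $2^{a'-a}$ entries into the list of $(i,a)$, where $a=\min\{a',b-1\}$.

- Entries from a digit of $Y$ equal one exactly when $Y$ is kept.
- Entries from a mark equal one exactly when $Y$ is replaced and that digit of $Y'$ is one.

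The other groups have empty lists. If the list of $(i,a)$ contains $H_{ia}$ ones, then the boundary columns of the group contribute $\sum_a2^aH_{ia}$ to row $i$.

The length of every list is known from the arc counts. By Lemma 2.1, any one entry can be evaluated in time $O(\Lambda^2)$. We store each $Y'$ once it is drawn.

**Withheld digits.** For a row $i\le d$, consider all pairs $(G,a)$ such that $(i,a)$ is free in $G$ and $2^a(1-x_i)\le1$. Let $(G(i),a_i)$ maximize $2^a\sqrt{1+n_Gx_i}$, and let $\tau_i$ be the maximum. We *withhold* digit $(i,a_i)$ of the reserved columns of $G(i)$, and the digits $(i,a)$ with $a<a_i$ of column 1.

The constants $c_0$ and $\eta$ below are fixed in Lemmas 4.3 and 5.4. Put $\Theta=[-\ln(2n),0]^d$.

**Algorithm 1** (set-up)

**Step 1.** Find the groups and blocks.

**Step 2.** In each block pick one column uniformly, and let $\hat s_j$ be its sum for every $j$ in the block. Define $\hat\Phi$ as $\Phi$ with $\hat s$ in place of $s$. Find $\theta\in\Theta$ with $\hat\Phi(\theta)\le\min_\Theta\hat\Phi+\eta$. Use this tilt, and determine the withheld digits.

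**Step 3.** Toss a fair coin for each distinct group $G\ne G_*$ among $G(1),\dots,G(d)$. On heads, halve the probability of the reserved type in each of its columns and renormalize. Generate the runs of all blocks by Lemma 2.1. Let $k_G$ be the number of reserved columns of $G$, and put
$$R=\prod_G\frac12\Big(1+\frac{2^{-k_G}}{\mathrm E[2^{-k_G}]}\Big).$$
The product is over the groups that received a coin. The expectation refers to the unmodified probabilities and is an explicit product over blocks.

**Step 4.** For each group and each of its free digits $(i,a)$, do the following.

- (a) Unless the digit is withheld, draw its binomial number of ones among the reserved columns.
- (b) Let $k$ be the number of masking columns. Use Lemma 4.2 to draw $t=H_{ia}+B$, where $B\sim\mathrm{Bin}(k,\rho_{ia})$. We regard $B$ as the number of ones among the masking columns.

**Step 5.** The contribution to row $i$ of everything not withheld is now known. Write the amount still missing from $r_i$ as $2^{a_i}z_i+f_i$ with $0\le f_i<2^{a_i}$. Put
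$$\pi=\prod_{i=1}^d\frac{x_i^{f_i}}{\sum_{0\le f<2^{a_i}}x_i^f}\ \Pr\big(\mathrm{Bin}(k_{G(i)},\rho_{ia_i})=z_i\big),\qquad \kappa=c_0\prod_i\tau_i .$$
With probability $1-\kappa\pi/R$, go to Step 2.

**Step 6.** For each $i$, give the withheld low digits of column 1 the value $f_i$, and give digit $(i,a_i)$ the count $z_i$ among the reserved columns of $G(i)$. If column 1 now has $|y|>s_1$, go to Step 2. Otherwise stop.

One pass through Steps 2–6 is called a *trial*.

**Algorithm 2** (request for column $j$)

**Step 1.** If column $j$ is already stored, return it. Otherwise reveal its run. If it is plain or boundary, evaluate, store and return it.

**Step 2.** If it is reserved or masking, draw each free digit without replacement from the urn of values of that digit among the unrevealed columns of the same group and type. Store and return the column.

The content of an urn of masking columns is not known explicitly. Let the corresponding hidden list have length $W$ and contain $H$ ones. The urn holds $k'$ digits, of which $t'-H$ are ones, where $t'$ is $t$ minus the number of ones already drawn.

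If $W\le t'\le k'$, choose $\ell$ uniformly in $\{1,\dots,k'\}$. Output the complement of the $\ell$th list entry if $\ell\le W$, output one if $W<\ell\le t'$, and output zero otherwise. This gives one with probability $(t'-H)/k'$, as required. If $W\le t'\le k'$ fails, read the whole list once and use $H$ from then on.

**Theorem 3.1** *Under Condition 1, Algorithm 1 stops with probability one, and Algorithms 1 and 2 form a perfect on-demand sampler for $\Xi$.*

The proof occupies the next section.

## 4 Exactness of the Sampler

We must show that Step 4(b) can be carried out and that $\kappa\pi/R\le1$. We begin by comparing different column sums.

**Lemma 4.1** *For $0\le s'\le s$ we have $Z(s')/Z(s)\ge\big((s'+1)/(s+1)\big)^d$. If $s\ge1$ and $t$ is an integer with $0\le t\le s'/2$, then*
$$\mu_s(|Y|>s',\ Y_i\ge t)\le 2d\,x_i^t\,(s-s')/s.\tag{3}$$

**Proof:** Start Pólya's urn with one ball of each of $m$ colours. After $s$ draws, the numbers of added balls form a uniform composition of $s$. The quantity $x^y$ never increases along this process, so its mean $Z(s)/\binom{s+d}{d}$ is nonincreasing in $s$. This gives the first claim.

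The left side of (3) equals $x_i^t\big(Z(s-t)-Z(s'-t)\big)/Z(s)$. By the first claim, this is at most $x_i^t\,d(s-s')/(s-t+1)$. □

Put $p_0=(2d)^{-d}$. The box of a wide group contains $\{|y|\le2^b-1\}$, and the box of a narrow group contains $0$. By Lemma 4.1, each column $j\ge2$ is therefore reserved with probability at least $p_0/2$, and likewise masking. The same lemma shows that column 1 satisfies $|y|\le s_1$ with probability at least $p_0$.

The next lemma is the central one.

**Lemma 4.2** *Let a list of $W$ zeros and ones contain an unknown number $H$ of ones. Given $k\ge0$ and $0<\rho\le1/2$, put $V=k\rho$. One can sample $H+\mathrm{Bin}(k,\rho)$ exactly with an expected number*
$$O\big((1+\min\{W,\,W^2/V\})\ln(W+2)\big)$$
*of operations and list evaluations. For $V=0$ the minimum is read as $W$.*

**Proof:** Put $M_0=\lceil400W^2/V\rceil$. If $V=0$ or $M_0\ge W$, read the whole list. So assume $M_0<W$. Then $W<V/400$ and $V>400$.

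*1. A smoothing inequality.* Extend the binomial probabilities to a log-concave function $g$ on $[0,k]$ by means of $\Gamma$, and put $g=0$ elsewhere. Let $U=[V/2,3V/2]$. The digamma function satisfies $\ln u<\psi(u+1)<\ln(u+1)$ and $1/(u+1)<\psi'(u+1)<1/u$. These bounds and Stirling's formula give
$$g(V)\le CV^{-1/2},\qquad |(\ln g)'(V)|\le\frac1V,\qquad \frac1{2V}\le-(\ln g)''\le\frac4V\ \text{ on }U.$$
Consequently $g(u)\le CV^{-1/2}e^{-2|u-V|/\sqrt V}$ on $U$. Outside $U$, concavity gives $\ln(g(u)/g(V))\le|u-V|(1/V-1/8)$, so the same bound holds there. With $h(u)=1+(u-V)^2/V$, we obtain
$$g(u)h(u)\le CV^{-1/2}e^{-|u-V|/\sqrt V}.\tag{4}$$

For $0\le\varepsilon\le1$ put $L_\varepsilon=ge^{-\varepsilon h}$. On $U$, the function $\ln L_\varepsilon$ is concave, its second derivative is at least $-6/V$, and the square of its first derivative is at most $72h/V$.

Let $\Delta$ have mean zero and satisfy $\mathrm Ee^{\lambda\Delta}\le e^{\lambda^2v/2}$ for all $\lambda$, where $72v/V\le\varepsilon$. Suppose that $u$ and $u+\Delta$ always lie in $U$. Then
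$$L_{2\varepsilon}(u)\le\mathrm E\,L_\varepsilon(u+\Delta)\le L_{\varepsilon/2}(u).\tag{5}$$
Indeed, the tangent to $\ln L_\varepsilon$ at $u$ bounds the expectation above by $L_\varepsilon(u)e^{36vh(u)/V}$. Jensen's inequality bounds it below by $L_\varepsilon(u)e^{-3v/V}$.

*2. A decomposition into nonnegative terms.* Put $M_j=2^jM_0$ and $\varepsilon_j=2^{-j}$. Let $J$ be the least index with $M_J\ge W$. For $j\le J$, let $\hat H_j$ be $W$ times the average of $M_j$ independent uniformly chosen list entries. Put $\hat H_{J+1}=H$ and $I=\{t\in\mathbb Z:|t-V|\le V/4\}$. For $t\in I$, all of $t-[0,W]$ lies in $U$. Define
$$F_j(t)=\mathbf 1_I(t)\,\mathrm E\,L_{\varepsilon_j}(t-\hat H_j)\qquad(0\le j\le J).$$

We construct random functions $D_j$ as follows.

- Let $D_0(t)=\mathbf 1_I(t)L_1(t-\hat H_0)$.
- For $1\le j\le J$, arrange the $M_j$ sampled entries in consecutive pairs. Let $\hat H'$ be the estimate obtained by keeping a random member of each pair. Let
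$$D_j(t)=\mathbf 1_I(t)\Big(L_{\varepsilon_j}(t-\hat H_j)-\mathrm E\big[L_{\varepsilon_{j-1}}(t-\hat H')\mid\text{sampled entries}\big]\Big).$$
- Let $D_{J+1}(t)=g(t-H)-F_J(t)$.

Since $\hat H'$ has the law of $\hat H_{j-1}$, the expectations telescope:
$$\sum_{j=0}^{J+1}\mathrm E\,D_j(t)=g(t-H).\tag{6}$$

Given the sampled entries, $\hat H'-\hat H_j$ is $W/M_j$ times a sum of independent signs, one for each unequal pair. Also, $\hat H_J$ is a scaled binomial variable. Hence each $D_j(t)$ can be computed with $O(M_j)$ operations and evaluations. For $j=J+1$ this includes reading the whole list.

By Hoeffding's lemma, (5) applies at level $j\ge1$ with $\varepsilon=\varepsilon_{j-1}$ and $v=W^2/(4M_{j-1})\le\varepsilon_{j-1}V/1600$. With $u=t-\hat H_j$, it gives
$$0\le D_j(t)\le4\cdot2^{-j}g(u)h(u)\tag{7}$$
for $t\in I$. This is also clear for $j=0$. For $t\notin I$, only $D_{J+1}$ can be nonzero. In that case $h(u)\ge V/25$ and $2^{J+1}\le4W/M_0\le V/100$, so (7) holds again.

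*3. The procedure.* Let $\omega$ be the law on $\mathbb Z$ proportional to $e^{-|z|/\sqrt V}$, and put $\omega_j(t)=\omega(t-\lfloor V+\hat H_j\rfloor)$. By (4) and (7), $D_j\le C_12^{-j}\omega_j$ for an absolute constant $C_1$.

Choose $j\ge0$ with probability $2^{-j-1}$, and fail if $j>J+1$. Evaluate the entries needed at level $j$ and draw $t\sim\omega_j$. Accept $t$ with probability $D_j(t)/(C_12^{-j}\omega_j(t))$.

By (6), one round returns $t$ with probability $g(t-H)/(2C_1)$. Repeating until success is therefore exact and takes $2C_1$ rounds on average. A round has expected cost $O(\sum_{j\le J+1}2^{-j}M_j)=O(M_0\ln(W+2))$. □

**Lemma 4.3** *If $c_0$ is small enough, then always $\kappa\pi/R\le1$.*

**Proof:** Since $2^{a_i}(1-x_i)\le1$, we have $x_i^{2^{a_i}-1}\ge1/e$. So the fraction in the $i$th factor of $\pi$ is at most $e2^{-a_i}$, and $\rho_{ia_i}\ge x_i/(2e)$. For $\rho\le1/2$, every probability of $\mathrm{Bin}(k,\rho)$ is at most $C/\sqrt{1+k\rho}$. Thus
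$$\pi\prod_i\tau_i\le C\prod_i\Big(\frac{1+n_{G(i)}x_i}{1+k_{G(i)}x_i}\Big)^{1/2}\le C\prod_G\Big(\frac{1+n_G}{1+k_G}\Big)^{d/2}.$$
The last product is over the groups that received a coin, since $k_{G_*}=n_{G_*}=1$.

If $k_G\ge p_0n_G/8$, the factor of $G$ in this product is bounded, and its factor in $R$ is at least $1/2$. Otherwise we use $\mathrm E[2^{-k_G}]\le(1-p_0/4)^{n_G}\le2^{-p_0n_G/4}$. The factor of $G$ in $R$ is then at least $2^{p_0n_G/8-1}\ge c(1+n_G)^{d/2}$. Hence $\pi\prod\tau_i\le CR$. □

**Proof of Theorem 3.1:** Deferring random choices does not change their law. We may therefore imagine that all runs and boundary columns are generated in Step 3. Conditional on them, Lemma 4.2 makes the numbers $t-H_{ia}$ independent binomial variables. Placing the counted ones uniformly among the reserved and masking columns gives these columns their correct laws.

Fix the tilt. Let $P$ be the unmodified joint law of all types and columns, with column 1 drawn on its box. Let $\zeta$ be an outcome, and let $\zeta'$ be $\zeta$ without its withheld digits. The coins of Step 3 cause $\zeta'$ to be proposed with probability $R\,P(\zeta')$.

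Given $\zeta'$, the event $S=r'$ has $P$-probability $\pi$, and Step 6 fills in the withheld digits with their conditional law on this event. Hence each $\zeta$ with $S=r'$ is reached with probability
$$R\,P(\zeta')\cdot\frac{\kappa\pi}{R}\cdot\frac{P(\zeta\mid\zeta')}{\pi}=\kappa P(\zeta).$$
Summing over types, a trial produces each table of $\Xi$ with the same positive probability. This holds for every tilt. So the algorithm stops with probability one, and the accepted table is uniform.

Algorithm 2 makes the deferred choices with their correct conditional probabilities, whatever the order of the requests. □

## 5 Expected Running Time

Our main result is the following.

**Theorem 5.1** *Fix $m\ge2$. Under Condition 1 and in the model of Section 2, Algorithm 1 followed by any $q$ adaptively chosen calls of Algorithm 2 takes expected time*
$$O\big(n^{1/3}(\ln N)^{(m+9)/2}+q(\ln N)^4\big).$$

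We first bound the number of trials and then the cost of a trial. Define
$$w_i(s)=\min\{s,\ 1/(1-x_i)\},\qquad v_i(s)=x_iw_i(s)^2,\qquad \sigma_i^2=\sum_jv_i(s_j),$$
with $1/0=\infty$. Let $e_i(s)$ be the mean of $Y_i$ under $\mu_s$.

**Lemma 5.2** *Let $Y\sim\mu_s$ with $s\ge1$.*

(i) *$\mathrm EY_i^p\le p!\,x_iw_i(s)^p$ for every integer $p\ge1$.*

(ii) *$c\sum_i\lambda_i^2v_i(s)\le\mathrm{Var}(\lambda\cdot Y)\le C\sum_i\lambda_i^2v_i(s)$ for all $\lambda\in\mathbb R^d$.*

(iii) *If $2\le s'\le s\le2s'$, then $|e_i(s)-e_i(s')|\le C\sqrt{v_i(s)}\,(s-s')/s$.*

**Proof:** We have $Y_i\le s$ and $\Pr(Y_i\ge t)=x_i^tZ(s-t)/Z(s)\le x_i^t$. This gives (i), and the upper bound in (ii) follows by Cauchy–Schwarz.

For the lower bound, fix $i$. If $s\ge d$, condition on the cube $\{0,\dots,h\}^d$ with $h=\lfloor s/d\rfloor$. If $s<d$, put $h=1$ and condition on $Y_i\le1$ with all other coordinates zero. By Lemma 4.1, the event has probability at least $d^{-d}$. On it the coordinates are independent, and $Y_i$ has weights $x_i^t$ on $\{0,\dots,h\}$.

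If $x_i\le1/2$, the conditional variance of $Y_i$ is at least $\Pr(Y_i=0)\Pr(Y_i=1)\ge x_i/4$. Otherwise put $u=\lfloor w_i(h)\rfloor$. Each of $0,\dots,u$ has conditional probability at least $1/(4u+4)$, so the conditional variance is at least $u^2/48$. In both cases $\mathrm{Var}(\lambda\cdot Y)\ge c\lambda_i^2v_i(s)$. Averaging over $i$ proves (ii).

For (iii), write
$$e_i(s)-e_i(s')=\mathrm E[Y_i;\,|Y|>s']-\Pr(|Y|>s')\,e_i(s').$$
Put $u=\lfloor s'/2\rfloor\ge s/6$. By (3), the first term is at most $2d(s-s')/s$ times
$$\sum_{t=1}^sx_i^{\min\{t,u\}}\le6\sum_{t=1}^ux_i^t\le6x_iw_i(s).$$
By (3) and (i), the second term is at most $2d\,x_iw_i(s)(s-s')/s$. Finally, $x_iw_i\le\sqrt{v_i}$. □

**Lemma 5.3** *The minimizer $\theta^*$ of $\Phi$ on $\mathbb R^d$ lies in $\Theta$. At this tilt, $\mathrm ES=r'$, $\sigma_i\ge1$, $w_i(s_1)\le2\sigma_i$, and*
$$\Pr(S=r')\ge c\Big/\prod_i\sigma_i.$$

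**Proof:** The point $r'$ is interior to the simplex $\{y\ge0,\ |y|\le N\}$. So the minimizer exists and satisfies $\mathrm ES=r'$.

If $x_i>1$, swapping entries $i$ and $m$ shows that entry $i$ has the larger mean in every column. This contradicts $r_i\le r_m$. If $x_i\le1/2$, Lemma 5.2(i) gives $1\le r_i\le2nx_i$. Thus $\theta^*\in\Theta$.

Next, $\sigma_i^2\ge\sum_jx_iw_i(s_j)\ge r_i\ge1$. We have $w_i(s_1)\le2$ when $x_i\le1/2$, and $w_i(s_1)^2\le2\sigma_i^2$ otherwise. So $w_i(s_1)\le2\sigma_i$.

By independence and Lemma 5.2,
$$\mathrm E(S_i-r_i)^4\le C\Big(\sigma_i^4+\sum_jx_iw_i(s_j)^4\Big)\le C\sigma_i^4.$$
For $\lambda\ne0$, the centred variable $T=\lambda\cdot(S-r')$ therefore satisfies $\mathrm ET^4\le C(\mathrm ET^2)^2$. Cauchy–Schwarz and Hölder's inequality give
$$\Pr(T\ge0)\ge\frac{(\mathrm E|T|)^2}{4\,\mathrm ET^2}\ge\frac{(\mathrm ET^2)^2}{4\,\mathrm ET^4}\ge c_1,$$
where $c_1>0$ depends only on $m$.

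Put $\gamma_i=\max\{0,r_i-\lceil A\sigma_i\rceil\}$ for $i\le d$, and $\gamma_m=0$. By Chebyshev's inequality, the event $\mathcal E=\{S_i\ge\gamma_i\text{ for all }i\le d\}$ fails with probability at most $c_1/2$ when $A$ is a large constant.

Let $F(t)=\mathrm E\big[t_1^{S_1}\cdots t_d^{S_d}t_m^{N-|S|}\big]$. This is a product over columns, and $\mathcal N$ sends the $j$th factor to a positive multiple of $(x_1t_1+\dots+x_dt_d+t_m)^{s_j}$. Let $p(t)=\sum_{u\ge\gamma}F_ut^{u-\gamma}$. Then $\mathcal N(p)=\partial^\gamma\mathcal N(F)$ is Lorentzian by Theorem 2.2(i).

For $\alpha=r-\gamma$ we have $p_\alpha=\Pr(S=r')$ and
$$\inf_{t>0}\frac{p(t)}{t^\alpha}=\inf_\lambda\mathrm E\big[e^{\lambda\cdot(S-r')};\,\mathcal E\big]\ge\frac{c_1}2.$$
Since $\alpha_i\le\lceil A\sigma_i\rceil$ for $i\le d$, Theorem 2.2(ii) completes the proof. □

**Lemma 5.4** *If $C_0$ is large enough and $\eta$ is small enough, a trial succeeds with probability at least $c\Lambda^{-d/2}$.*

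**Proof:** Stars denote values at $\theta^*$. Put $\|\lambda\|^2=\sum(\sigma_i^*\lambda_i)^2$ and $\mathcal B=\{\theta\in\Theta:\|\theta-\theta^*\|\le1/4\}$.

On $\mathcal B$, the ratio $x_i/x_i^*$ lies between $e^{-1/4}$ and $e^{1/4}$. For $s\le s_1$, Lemma 5.3 gives
$$\Big|\frac1{w_i(s)}-\frac1{w_i^*(s)}\Big|\le|x_i-x_i^*|\le\frac1{4\sigma_i^*}\le\frac1{2w_i^*(s)}.$$
So $v_i(s)$ is within constant factors of $v_i^*(s)$. Also $\hat s_j$ is within a factor two of $s_j$. By Lemma 5.2(ii), the Hessian forms of $\Phi$ and $\hat\Phi$ on $\mathcal B$ lie between $c_2\|\cdot\|^2$ and $C_2\|\cdot\|^2$, with constants independent of $C_0$.

The derivative $\partial_i\hat\Phi(\theta^*)=\sum_j\big(e_i^*(\hat s_j)-e_i^*(s_j)\big)$ is a sum of independent centred terms, one per block. Only wide groups contribute. By (2) and Lemma 5.2(iii),
$$\mathrm E\big(\partial_i\hat\Phi(\theta^*)\big)^2\le C\sum_G\frac{\lceil n_G/K\rceil}{K^2}\sum_{j\in G}v_i^*(s_j)\le\frac{C(\sigma_i^*)^2}{C_0^2}.$$
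For large $C_0$, the dual norm of $\nabla\hat\Phi(\theta^*)$ is therefore at most $c_2/16$ with probability at least $1/2$.

On this event, $\hat\Phi(\theta)\ge\hat\Phi(\theta^*)+c_2/64$ at every point of $\Theta$ at distance $1/4$ from $\theta^*$. By convexity, the same holds at greater distance. With $\eta=c_2/100$, Step 2 thus returns a point of $\mathcal B$. There $\Phi(\theta)\le\Phi(\theta^*)+C_2$, so (1) and Lemma 5.3 give
$$\Pr\nolimits_x(S=r')\ge c\Big/\prod_i\sigma_i.$$

In a wide group or in $G_*$, the largest admissible digit for row $i$ has $2^a\ge w_i(s_j)/(4d)$. Such a group contributes $O(\tau_i^2)$ to $\sigma_i^2$. The columns with a given sum $s<2d$ also contribute $O(\tau_i^2)$, because their $i$th interval has the average size up to one and $\tau_i\ge1$. Hence $\sigma_i^2$ is at most $C\tau_i^2$ times the number of groups, and so $\sigma_i^2\le C\Lambda\tau_i^2$.

By the proof of Theorem 3.1, the trial succeeds at this tilt with probability at least
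$$\kappa\,p_0\Pr\nolimits_x(S=r')\ge c\prod_i(\tau_i/\sigma_i)\ge c\Lambda^{-d/2}.\qquad\square$$

Next we show that the hidden lists are short compared with the noise that masks them.

**Lemma 5.5** *Fix any tilt, a wide group $G$ and a free digit $(i,a)$. Let $W$ be the length of its hidden list, $k$ the number of masking columns, and $V=k\rho_{ia}$. Let $\mathcal A$ be the event $k\ge p_0n_G/4$. Then*
$$\mathrm E[W^2/V;\,\mathcal A]+\mathrm E[W;\,\mathcal A^c]=O(n_G^{1/3}).$$

**Proof:** Condition on the coin of $G$, if it has one. The columns are then independent, and the probability of each non-reserved type has been multiplied by a factor in $[1,4/3]$. Write $\rho=\rho_{ia}$.

A column contributes at most $16d$ entries to the list. It contributes through $Y$ only if $|Y|>s^-$ and $Y_i\ge2^a$. Since $2^a\le s^-/2$, this has probability $O(\rho/K)$ by (2) and (3).

It contributes through a mark only if it is a boundary column and one of $O(1)$ positions is marked. Each such mark has probability at most $\rho$. So this also has probability $O(\rho/K)$.

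Therefore $\mathrm EW=O(\rho n_G^{2/3})$ and $\mathrm EW^2=O(\rho^2n_G^{4/3}+\rho n_G^{2/3})$. On $\mathcal A$ we have $V\ge c\rho n_G$, which bounds the first term. Chernoff's inequality gives $\Pr(\mathcal A^c)\le e^{-cn_G}$, and $W\le16dn_G$. So the second term is $O(1)$. □

**Proof of Theorem 5.1:** There are $O(n^{1/3}\Lambda)$ blocks, so Step 1 costs $O(n^{1/3}\Lambda^2)$.

The function $\hat\Phi$ is convex and varies by $N^{O(1)}$ on $\Theta$. The ellipsoid method, or bisection when $d=1$, finds an $\eta$-minimizer with $O(\Lambda)$ evaluations of $\hat\Phi$ and its gradient [20]. So Step 2 costs $O(n^{1/3}\Lambda^3)$, which also covers Steps 3, 4(a), 5 and 6.

Step 4(b) treats $O(\Lambda^2)$ lists. By Lemmas 4.2 and 5.5, each needs $O(n^{1/3}\Lambda)$ operations and evaluations on average. An evaluation costs $O(\Lambda^2)$. A trial thus has expected cost $O(n^{1/3}\Lambda^5)$. By Lemma 5.4 and Wald's identity, Algorithm 1 has expected cost $O(n^{1/3}\Lambda^{5+d/2})$.

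A request costs $O(\Lambda^3)$, apart from the occasions when a whole list is read. Each list is read at most once in this way. The lists of groups with $n_G\le8q/p_0$ have length $O(q)$, so reading all of them costs $O(q\Lambda^4)$.

Consider a list of a larger group. In every trial, imagine that its urn is emptied one digit at a time. Without conditioning on success, and given $k$ and $W$, this yields $k$ independent Bernoulli($\rho_{ia}$) digits. Call the list *bad* if $\mathcal A$ fails, or if the last $\lceil k/2\rceil$ digits include fewer than $W$ ones or fewer than $W$ zeros.

If the list is not bad, then $q<k/2$ and $W\le t'\le k'$ holds at every request. So the list is never read in full.

Among the last $\lceil k/2\rceil$ digits, the numbers of ones and of zeros both have mean at least $V/2$ and variance at most $V$. On $\mathcal A$, if $W\le V/4$, Chebyshev's inequality bounds the probability of being bad by $32/V$. If $W>V/4$, then $W\le4W^2/V$. Lemma 5.5 now gives $\mathrm E[W;\text{bad}]=O(n^{1/3})$.

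Conditioning on success multiplies this bound by $O(\Lambda^{d/2})$. These readings therefore cost $O(n^{1/3}\Lambda^{4+d/2})$ in total. Since $5+d/2=(m+9)/2$, the theorem follows. □

## 6 Lower Bound for Two Rows

A *probe* is a reading of one column sum. The row sums are free.

**Theorem 6.1** *There is a constant $c>0$ such that the following holds for all large $n$ and all $1\le q\le cn^{1/3}$. Suppose that an algorithm outputs the first $q$ columns of a uniform $2\times n$ table, within total variation distance $1/10$, on every input satisfying Condition 1 and $N\le n^4$. Then on some such input it makes at least $c(nq)^{1/4}$ probes in expectation.*

Taking $q=\lceil n^\alpha\rceil$ rules out a running time $(n^\alpha+q)(\ln N)^{O(1)}$ for every $0\le\alpha<1/3$.

**Proof:** Let $A\ge1$ be a large constant, chosen below. Put
$$k=\Big\lfloor\frac{(nq)^{1/4}}{2\sqrt A}\Big\rfloor,\qquad L=\lfloor n/k\rfloor-1,\qquad z_0=\sqrt{nk},\qquad \beta=1+A/\sqrt q.$$
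For small $c$ and large $n$, we have $k\ge2q$ and $L\ge n/(2k)$.

*1. The inputs.* Take $\xi\in\{0,1\}^k$ and an index $j_0\le k$.

- Column $j\le k$ has sum $n^3+(k-j)n$, except that $L(k-|\xi|)$ is added to column $j_0$. These are the *large* columns.
- Then come $k$ runs of $L$ columns. The columns of run $b$ have sum $2k-b+\xi_b$.
- Any remaining columns have sum 1.

Condition 1 holds, and the total $N\le n^4$ does not depend on $(\xi,j_0)$. Under hypothesis $\pm$, the index $j_0$ is uniform and the $\xi_b$ are independent with mean $1/2\pm40/\sqrt k$.

We shall have $r_1\le n^2$, so the large columns place no upper restriction on the first row. We may therefore model their first-row entries as geometric variables of mean $z$, and use $\mu_{s_j}$ with $x=z/(1+z)$ for the other columns. Conditioning on $S=r_1$ gives the uniform table. Let $M_\xi(z)=\mathrm ES$, which increases continuously from $0$ to $\infty$.

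Let $r_1$ be the integer nearest to the average of $M_\xi(z_0)$ over all $\xi$, and put $r_2=N-r_1$.

*2. The hypotheses have different tilts.* We have
$$e_1(s+1)-e_1(s)=\mu_{s+1}(s+1)\,\big(s+1-e_1(s)\big)\in[x^{s+1}/2,\ 1].$$
At $z=z_0$ and for $s<2k$, this lies in $[1/4,1]$. Under hypothesis $\pm$, Chebyshev's inequality then gives, with probability at least $0.99$,
$$\pm\big(M_\xi(z_0)-r_1\big)\ge4L\sqrt k\ge2n/\sqrt k.$$

Each column that is not large has variance at most $k^2$. Hence $M_\xi'(z)\le k+nk^2/z^2$, and
$$M_\xi(\beta z_0)-M_\xi(z_0/\beta)\le4(\beta-1)k\sqrt{nk}\le n/\sqrt k.$$
Let $z^*$ solve $M_\xi(z^*)=r_1$. With probability at least $0.99$, we obtain $z^*\le z_0/\beta$ under $+$, and $z^*\ge\beta z_0$ under $-$.

*3. The output reveals the tilt.* At $z^*$ we have $\Pr(S=r_1)\ge c'/\sqrt{\mathrm{Var}\,S}$ for an absolute constant $c'$. This follows from Lemmas 5.2(ii) and 5.3 by letting the large column sums tend to infinity with $r_1$ fixed.

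The sum over the columns $j>q$ is log-concave and has at least half of the variance of $S$. Every probability of a log-concave law on $\mathbb Z$ is at most the reciprocal of its standard deviation [5]. So the law of the first $q$ entries of the first row is at most $C_3$ times the law of $q$ independent geometric variables of mean $z^*$, where $C_3$ is absolute.

Guess $+$ when the average of these $q$ entries is at most $z_0$. For independent geometric variables with $z^*\le z_0/\beta$, Chebyshev's inequality bounds the error probability by $2/A^2$. For $z^*\ge\beta z_0$, the error probability is at most $\min\{2\beta^2/A^2,\ 2q/\beta\}$. Here the first bound is Chebyshev's, and the second uses only the first entry.

These bounds tend to zero as $A\to\infty$, uniformly in $q$; consider $q\ge A^{1/3}$ and $q<A^{1/3}$ separately. Fix $A$ so that they are below $0.01/C_3$. The output of the algorithm then identifies either hypothesis with probability at least $0.88$.

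*4. Few probes do not reveal it.* Suppose that the expected number of probes is at most $T$ on every input. Stop the algorithm after $100T$ probes. The guess is still correct with probability at least $0.87$, so its laws under the two hypotheses are at total variation distance at least $0.74$.

Run the stopped algorithm on the array in which the addition to column $j_0$ is omitted. This run is independent of $j_0$. It differs from the true run only if it probes $j_0$, which has probability at most $100T/k$.

In the modified run, each probe reveals at most one $\xi_b$. So the relative entropy between its transcripts under the two hypotheses is $O(T/k)$. Pinsker's inequality gives $0.74\le O(T/k+\sqrt{T/k})$. Hence $T=\Omega(k)$. □

## 7 Discussions

For a fixed number of rows and sorted column sums, we obtained a perfect on-demand sampler whose cost is $n^{1/3}+q$ up to powers of $\ln N$. By Theorem 6.1, for two rows the output becomes the dominant cost at $q=n^{1/3}$ and not at any smaller power of $n$.

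We did not optimize the logarithmic factors. If $N$ is extremely large and a whole two-row table is wanted, one can make every column its own block. Then the tilt is found once, from closed formulas, in time $O(n\Lambda)$, and a trial costs $O(n\Lambda)$. There are at most $n$ groups, so the proof of Lemma 5.4 gives $O(\sqrt n)$ expected trials. The total is $O(n^{3/2}\ln N)$, which is below the bound of [17] for every $N$.

Two questions are left open. For $q$ much smaller than $n^{1/3}$ our bounds do not meet: a single column has complexity between $n^{1/4}$ and $n^{1/3}$, up to logarithmic factors. Also, our bound grows at least exponentially with $m$. We do not know whether a sublinear dependence on $n$ can be combined with a polynomial dependence on $m$.
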